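# The Price of Outliers in Low-Rank Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-label models add a sparse component to a low-rank score matrix. This paper determines how much rank that component is worth. For every $k\ge5$ and every $t$, reproducing the decisions of a rank-$k$ model with $t$ outliers per label requires, in the worst case, a rank between $k(t+1)$ and $k(t+1)+t$. The lower bound survives approximation. With a smaller rank and an arbitrary embedding, fitting the $t$ outliers of some label forces errors on a fixed positive fraction of all examples, however large the sample. The proof takes limits of embeddings and uses the smoothing of the Radon transform. A second argument shows that, up to a logarithmic factor, the same price is paid with polynomially many examples and inverse-polynomial error.

**CCS Concepts:** Computing methodologies → Supervised learning

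**Keywords:** Multi-label Learning; Low-rank and Sparse Decomposition; Sign-rank

## 1. INTRODUCTION

A multi-label classifier decides which of many labels apply to each example. When the labels number in the hundreds of thousands, it is common to embed the examples in a low-dimensional space shared by all labels and to score each label linearly [21]. The score matrix then has low rank.

Rare events fit this picture poorly, which led Bhatia et al. [6] to replace the global low-rank model by local embeddings. Xu, Tao and Xu [20] asked whether low-rank methods had really become obsolete. They treated rare events as outliers and added a sparse matrix to the low-rank scores. Their model outperformed a purely low-rank one on large datasets.

This leaves open how much the sparse component adds. Predictions depend only on the signs of the scores, and a sparse component can always be absorbed by raising the rank. A rank-$k$ model with $t$ outliers per label has $O(k+t)$ parameters per label, so one might expect rank $O(k+t)$ to suffice. The classical construction gives $k(2t+1)$.

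Here we show that the price is the product, and we find its leading constant. Each outlier costs at least $k$ dimensions and at most $k+1$, however large $t$ is compared with $k$ (Theorems 1 and 2). The lower bound allows arbitrary embeddings and a small constant fraction of errors. It also shows that lowering the sparsity budget by one can double the required rank. Finally, we prove a lower bound of order $kt/\log(kt)$ with polynomially many examples (Theorem 3).

## 2. RELATED WORK

The least rank of a real matrix with prescribed signs is called the sign-rank. Alon et al. [2] bounded it by one plus the largest number of sign changes in a column. Hence labels with at most $t$ positive examples need rank at most $2t+1$. Chanpuriya et al. [9] applied this construction to networks, and Bangachev et al. [5] studied the attainable margins in retrieval. Sign-rank is submultiplicative under entrywise products, which gives the bound $k(2t+1)$ above. Our sharper construction lets one term dominate at each entry, a device also used in [13, 14].

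Lower bounds have come from VC dimension and counting [2, 3], from Forster's method [11], and from equivariant topology [12]. Hatami et al. [14] examined the limits of several such methods. Bun and Juvekar [8] showed that small sign-rank is not preserved under intersection. Variants that permit errors were studied in [1, 7, 17]. For a low-rank model with outliers, the VC dimension is $O(k+t)$, and we know of no published lower bound of larger order.

Our proofs borrow several ideas. That a functional touching a smooth manifold must annihilate its tangent space underlies the study of neighborly embeddings by Perles and by Kalai and Wigderson [16]. Our embeddings have no smoothness, so we combine an argument of Anderson and Klee [4] on singular points of convex sets with the regularity of hyperplane sections found by Marstrand [18] and Falconer [10]. Testing a halfspace on points close to its boundary also appears in the work of Hatami, Hosseini and Lovett [15].

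## 3. PROBLEM FORMULATION

Let $Y\in\{-1,1\}^{n\times L}$ be a label matrix, with one row per example and one column per label.

**DEFINITION 1.** *$Y$ is a $(k,t)$-matrix if $Y_{ij}(Z_{ij}+S_{ij})>0$ for all $i,j$, where $\operatorname{rank}(Z)\le k$ and each column of $S$ has at most $t$ nonzero entries. The sign-rank of $Y$ is the least $D$ for which $Y$ is a $(D,0)$-matrix. $R(k,t)$ is the largest sign-rank of a $(k,t)$-matrix of any size.*

The model of [20] has $Z=XW$ and $S=XH$ for a feature matrix $X$. When $X$ has full row rank, every pair $(Z,S)$ has this form. We count nonzero entries per label, whereas [20] bounds their total. Transposition gives the same value of $R(k,t)$ for a budget per example.

### 3.1 Halfspaces with Outliers

Let $d=k-1$ and let $P$ be a finite list of examples in $\mathbb R^d$. A *label* is a pair $(h,E)$, where $h$ is an affine function with no zero on $P$ and $E$ is a set of at most $t$ examples, called outliers. Its value is $\operatorname{sign}h$ outside $E$ and $-\operatorname{sign}h$ on $E$. The resulting columns form a $(k,t)$-matrix $Y_P$.

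An *embedding* is any map $\varphi:P\to\mathbb R^D$. A vector $w$ *fits* an example $x$ if $w\cdot\varphi(x)$ is nonzero and has the sign of the label. Otherwise it *misclassifies* $x$.

We call $\varphi$ *generic* if every square submatrix of its $|P|\times D$ matrix is nonsingular. There are finitely many sign patterns of $h$ and finitely many sets $E$, and fitting is a strict inequality. So, once a vector is chosen for each label, we can perturb $\varphi$ to be generic while every fitted example stays fitted.

## 4. ABSORBING THE SPARSE COMPONENT

The outliers of a label divide the list of examples into $t+1$ stretches. We give each stretch its own copy of the low-rank model, and each outlier one further dimension.

**THEOREM 1.** *For all $k\ge1$ and $t\ge0$, $R(k,t)\le k(t+1)+t$.*

**PROOF.** For column $j$, choose integers $e_1<\dots<e_t$ that include the support of that column of $S$. Pad with integers larger than $n$, for which we set $Y_{e_sj}=0$. Put $b_{2s-1}=e_s-\frac12$ and $b_{2s}=e_s+\frac12$. For $M>1$, define

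$$\omega_r(i,j)=M^{\sum_{l\le r}(i-b_l)},\qquad 
Z'_{ij}=\sum_{s=0}^{t}\omega_{2s}(i,j)Z_{ij}+\sum_{s=1}^{t}\omega_{2s-1}(i,j)Y_{e_sj}.\tag{1}$$

Each $\omega_r(i,j)$ is $M^{ri}$ times a function of $j$. Hence $\operatorname{rank}(Z')\le k(t+1)+t$.

Since $\omega_r/\omega_{r-1}=M^{i-b_r}$, the weight with index $r=\#\{l:b_l<i\}$ exceeds every other weight by a factor of at least $\sqrt M$. If $i=e_s$, this index is $2s-1$ and its coefficient is $Y_{ij}$. Otherwise the index is even and its coefficient is $Z_{ij}$, which has sign $Y_{ij}$ because $S_{ij}=0$. For large $M$, therefore, $Z'$ has the signs of $Y$. □

## 5. THEORETICAL ANALYSIS

In this section, we show that all $t+1$ copies are needed. We first collect two facts about hyperplane sections. We then pass to a limit of embeddings in which each outlier removes $k$ dimensions. A separate argument treats samples of polynomial size.

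### 5.1 Slices of a Measure

Let $B$ be the closed unit ball of $\mathbb R^d$ and let $\Omega$ be a compact metric space. A finite measure $\nu$ on $B\times\Omega$ is *admissible* if its marginal on $B$ has a bounded density.

For a bounded Borel function $\psi$ on $\Omega$, let $g_\psi$ be the density of the marginal of $\psi\,d\nu$ on $B$. For a unit vector $\theta$, the *slice* $\sigma_\psi(\theta,c)$ is the density at $c$ of the image of $\psi\,d\nu$ under $x\mapsto\theta\cdot x$. It is the Radon transform of $g_\psi$, and $\|\sigma_\psi\|_\infty\le C\|\psi\|_\infty$. We write $\sigma_U$ for the slice of the indicator of $U$, and omit $\theta$ when it is fixed. Hats denote Fourier transforms.

The next lemma is classical [10].

**LEMMA 1.** *For $d\ge2$,*

$$\iint|\xi|^{d-1}|\widehat\sigma_\psi(\theta,\xi)|^2\,d\xi\,d\theta=C_d\|g_\psi\|_2^2.\tag{2}$$

*For $d\ge3$ and almost every $\theta$, the slice has an absolutely continuous version. These versions satisfy $\int\sup_c|\sigma_\psi(\theta,c)|^2\,d\theta\le C\|g_\psi\|_2^2$.*

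**PROOF.** We have $\widehat\sigma_\psi(\theta,\xi)=\widehat g_\psi(\xi\theta)$, so (2) is Plancherel's identity in polar coordinates. For $d\ge3$, almost every slice thus has a square-integrable derivative. To bound the supremum, bound $\int|\widehat\sigma_\psi|\,d\xi$. Use $|\widehat\sigma_\psi|\le\|g_\psi\|_1$ on $|\xi|\le1$, and Cauchy–Schwarz with (2) on $|\xi|>1$. □

Each argument below involves countably many events. By Lemma 1, almost every $\theta$ is *regular* for them in the following sense.

- Their slices are absolutely continuous.
- Slices add uniformly in $c$ over the countable disjoint unions that we use. This follows by applying the maximal inequality to the tails.
- Every continuous $\psi$ has a continuous slice. This follows from the separability of $C(\Omega)$.

For regular $\theta$, an inequality between such functions or indicators passes to their slices at every $c$.

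**LEMMA 2.** *Let $d\ge4$ and $Q=[0,1)^{d-1}$, and let $\nu$ be admissible and concentrated on $B\times Q$. For $\varepsilon=2^{-l}$, split $Q$ into cubes $Q_j$ of side $\varepsilon$ and put $V_\varepsilon(\theta)=\sum_j\int|\partial_c\sigma_{Q_j}(\theta,c)|\,dc$. Then $\liminf_{\varepsilon\to0}\varepsilon V_\varepsilon(\theta)=0$ for almost every $\theta$.*

**PROOF.** The densities $g_{Q_j}$ are nonnegative and have a bounded sum, so $\sum_j\|g_{Q_j}\|_2^2\le C$. By (2) and Fatou's lemma, for almost every $\theta$ there is a sequence $\varepsilon\to0$ along which $\sum_j\int|\xi|^{d-1}|\widehat\sigma_{Q_j}|^2\,d\xi$ is bounded. Fix such a $\theta$ and sequence.

Put $q(c,z)=\varepsilon^{1-d}\sigma_{Q_j}(c)$ for $z\in Q_j$. Then $\varepsilon V_\varepsilon$ is the $L^1$ norm of $\varepsilon\partial_cq$ on $[-1,1]\times Q$. With the Fourier transform taken in $c$,

$$\|q\|_1\le C,\qquad\int_Q\int|\varepsilon\xi|^{d-1}|\widehat q(\xi,z)|^2\,d\xi\,dz\le C.\tag{3}$$

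Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\eta<\frac12$, split $\varepsilon\partial_cq$ into three parts with the multipliers

$$\chi(\varepsilon\xi/\eta),\qquad\chi(\eta\varepsilon\xi)-\chi(\varepsilon\xi/\eta),\qquad1-\chi(\eta\varepsilon\xi).$$

The first part is the convolution of $q$ with a kernel of $L^1$ norm $O(\eta)$. By (3), the third has $L^2$ norm $O(\eta^{(d-3)/2})$, and the second is bounded in $L^2$ for fixed $\eta$.

For $z\in Q_j$, the second part equals

$$\varepsilon^{-d}\int_{\mathbb R\times Q_j}\rho\Big(\frac{c-c'}{\varepsilon}\Big)\,d\pi(c',z').\tag{4}$$

Here $\pi$ is the image of $\nu$ under $(x,z)\mapsto(\theta\cdot x,z)$, and $\rho$ is a Schwartz function of integral zero that does not depend on $\varepsilon$.

By the Lebesgue differentiation theorem for measures, almost every $(c,z)$ has a number $a$ such that $|\pi-a\,\mathrm{Leb}|$ gives mass $o(r^d)$ to the ball of radius $r\to0$ about $(c,z)$. This mass is $O(r^d)$ for all $r$. The measure $a\,\mathrm{Leb}$ contributes zero to (4). Summing over the dyadic ranges of $|c-c'|/\varepsilon$ and using the decay of $\rho$ shows that (4) tends to zero.

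The second part thus tends to zero almost everywhere while bounded in $L^2$. It therefore tends to zero in $L^1([-1,1]\times Q)$. Letting $\eta\to0$ finishes the proof. □

### 5.2 Limits of Embeddings

An embedding such as (1) uses widely separated scales, so a careless limit loses most of its coordinates. We need a normalization that keeps all coordinates visible near the same hyperplanes.

**DEFINITION 2.** *An admissible measure $\nu$ on pairs $(x,u)\in B\times\mathbb S^{D-1}$ is* spread *if there are a set $\Theta$ of directions of positive measure and an open interval $I$ with the following property. For $\theta\in\Theta$ and any nonempty open interval $J\subseteq I$, no $f\ne0$ satisfies $f\cdot u=0$ almost everywhere on $\{\theta\cdot x\in J\}$.*

**LEMMA 3.** *Let $d\ge3$. Suppose the empirical measures $\mu_m$ of $P_m\subset B$ converge weakly to a measure $\mu$ with bounded density, and let $\varphi_m:P_m\to\mathbb R^D$ be generic. Along a subsequence, there are invertible matrices $A_m$ such that the law of*

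$$\big(x,\ A_m\varphi_m(x)/|A_m\varphi_m(x)|\big),\qquad x\sim\mu_m,$$

*converges weakly to a spread measure.*

**PROOF.** For a finite measure on a sphere, a *piece* is a pair $(U,V)$, where $V$ is a subspace and $U\subseteq V$ is a Borel subset of the sphere that meets every proper subspace of $V$ in a null set. Up to a null set, the sphere is a countable disjoint union of pieces. To see this, remove the lines of positive mass, then the planes of positive remaining mass, and so on.

We prove the following by induction on $r$. There are invertible linear images $g_m$ of the first $r$ coordinates of $\varphi_m$ such that, along a subsequence, $(x,g_m/|g_m|)$ has a limit law with finitely many pieces $(U_s,V_s)$ satisfying

$$\sum_sV_s=\mathbb R^r,\qquad\sigma_{U_s}(\theta,c)\ge\gamma>0\quad\text{for all }s,\ \theta\in\Theta,\ c\in I.\tag{5}$$

Here $\Theta$ has positive measure and $I$ is an open interval. For $r=D$ this proves the lemma, since a vector orthogonal to a positive-measure part of $U_s$ is orthogonal to $V_s$.

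To obtain the uniform bound in (5), it suffices that a positive-measure set of directions each have some $c$ at which spanning pieces have positive slices. Indeed, slices are continuous, and there are only countably many choices of finitely many pieces, a rational interval and a rational $\gamma$. For $r=1$, the single piece $(\mathbb S^0,\mathbb R)$ works.

*Scaling the next coordinate.* Assume (5) with $r<D$. Put $\beta=\gamma|I|/2$ and $O_\theta=\{x:\theta\cdot x\in I\}$. Choose a density point $\theta_0\in\Theta$ and write $O=O_{\theta_0}$, so that $\mu(O)\ge2\beta$. Shrink $\Theta$ around $\theta_0$ until $\mu(O\triangle O_\theta)<\beta$ for all $\theta\in\Theta$.

Let $z_m$ be coordinate $r+1$ of $\varphi_m$. For $a\in\mathbb R^r$, let $\lambda_m(a)$ be the least $\lambda\ge0$ with

$$\mu_m\{x\in O:|z_m-a\cdot g_m|>\lambda|g_m|\}\le\beta.$$

For large $m$, at least $r+1$ examples of $O$ lie outside this set. Their vectors $(g_m,z_m)$ are linearly independent, and there are finitely many choices of such examples. Hence $\inf_a\lambda_m(a)>0$. Choose $a_m$ with $\lambda_m(a_m)\le2\inf_a\lambda_m(a)$, and put

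$$u_m=\frac{g_m}{|g_m|},\qquad v_m=\frac{z_m-a_m\cdot g_m}{\lambda_m(a_m)|g_m|}.$$

Then $\mu_m\{x\in O:|v_m|>1\}\le\beta$. By the near-minimality of $a_m$, also $\mu_m\{x\in O:|v_m-b\cdot u_m|>\frac13\}>\beta$ for every $b\in\mathbb R^r$.

Let $\nu^*$ be a subsequential limit law of $(x,u_m,v_m)$ on $B\times\mathbb S^{r-1}\times[-\infty,\infty]$. By the portmanteau theorem, for all $\theta\in\Theta$ and all $b$,

$$\nu^*(x\in O_\theta,\ |v|=\infty)<\gamma|I|,\qquad\nu^*(x\in O_\theta,\ v\ne b\cdot u)>0.\tag{6}$$

Append $v_m|g_m|$ to $g_m$. This gives an invertible linear image of the first $r+1$ coordinates. Its limiting direction is $\tilde u=(u,v)/\sqrt{1+v^2}$, read as $(0,\pm1)$ when $v=\pm\infty$.

*The span grows.* Decompose the law of $\tilde u$ into pieces $(\tilde U_j,\tilde V_j)$. Fix $\theta\in\Theta$ regular for the events $\{u\in U_s\}$, $\{\tilde u\in\tilde U_j\}$, $\{|v|=\infty\}$ and their finite Boolean combinations. Write $\sigma_\infty$ for the slice of $\{|v|=\infty\}$, and put

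$$G(c)=\sum\{\tilde V_j:\sigma_{\tilde U_j}(c)>0\}.$$

It remains to find $c\in I$ with $G(c)=\mathbb R^{r+1}$. Suppose there is none.

Let $c\in I$ have $\sigma_\infty(c)<\gamma$. By (5) and additivity, each $s$ has a $j$ such that the event $\{u\in U_s,\ |v|<\infty,\ \tilde u\in\tilde U_j\}$ has a positive slice at $c$. This event has positive measure, and on it $u$ lies in the projection of $\tilde V_j$ to $\mathbb R^r$. Since $(U_s,V_s)$ is a piece, that projection contains $V_s$. Thus $G(c)$ projects onto $\mathbb R^r$. Being proper, it is a graph $\{v=b\cdot u\}$.

A graph does not contain $(0,1)$, so additivity then gives $\sigma_\infty(c)=0$. The continuous function $\sigma_\infty$ therefore takes no value in $(0,\gamma)$ on $I$. By the first part of (6), it vanishes on $I$.

Hence $G(c)$ is a graph for every $c\in I$. Finitely many pieces span $G(c)$, so continuity gives $G(c')\supseteq G(c)$ for $c'$ near $c$. The dimensions agree, so $G$ is locally constant and hence constant on $I$. Almost all the mass over $O_\theta$ then lies in a single graph, contradicting the second part of (6). □

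Let $\nu$ be spread, with support $\Gamma$. Call $f$ *compatible* with $(\theta,c)$ if $(\theta\cdot x-c)(f\cdot u)\ge0$ on $\Gamma$. For a subspace $F\subseteq\mathbb R^D$ and a point $p=(x,u)\in\Gamma$, define

$$N_F(p)=\operatorname{span}\{f\in F:\ f\cdot u=0,\ \text{and } f\cdot u'\ge0\text{ for all }(x',u')\in\Gamma\text{ near }p\}.$$

This space contains the compatible vectors of $F$ that remain available once $p$ is made an outlier.

**LEMMA 4.** *Let $d\ge4$ and let $\nu$ be spread. Suppose that, for every $\theta$ and all but finitely many $c$, $F$ contains a nonzero vector compatible with $(\theta,c)$. Then some $p\in\Gamma$ has $\dim N_F(p)\le\dim F-(d+1)$.*

**PROOF.** Suppose instead that $\dim N_F(p)\ge\dim F-d$ for all $p$. Let $y$ be the orthogonal projection of $u$ onto $F$, scaled to unit length, with $y=0$ if the projection vanishes. For $f\in F$, the numbers $f\cdot y$ and $f\cdot u$ have the same sign.

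*The vectors $y$ occupy at most $d-1$ dimensions.* Put $l=\max(\dim F-d,0)$. For each $p$ with $y\ne0$, choose independent $f_1,\dots,f_l\in F$ that vanish at $p$ and are nonnegative on a neighborhood of $p$ in $\Gamma$. Take this neighborhood from a fixed countable base. The map $T_p:F\to\mathbb R^{l+1}$ with rows $f_1,\dots,f_l,y$ has rank $l+1$.

If $p$ and $p'$ have the same chosen neighborhood, then

$$0\le f_i\cdot(y'-y)\le(f_i-f_i')\cdot(y'-y),\qquad y\cdot(y-y')=\tfrac12|y-y'|^2.$$

Hence $|T_p(y-y')|\le\|T_p-T_{p'}\|\,|y-y'|$, with the Frobenius norm.

Suppose also that $T_p$ and $T_{p'}$ are within $\tau/6$ of a map $T$ whose least singular value is $\tau>0$. Then $|T(y-y')|\le\frac\tau2|y-y'|$. The projection of $y-y'$ onto $\ker T$ therefore keeps at least half its length, and $\dim\ker T\le d-1$.

Countably many such balls cover all maps of rank $l+1$. Taking closures, we see that all nonzero $y$ lie in compact sets $\Sigma_1,\Sigma_2,\dots$, each bi-Lipschitz equivalent to a subset of $\mathbb R^{d-1}$. Placing these subsets in separated subcubes gives, for each $b$, a Borel map

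$$\zeta_b:\Sigma_1\cup\dots\cup\Sigma_b\to[0,1)^{d-1},\qquad|y-y'|\le C_b|\zeta_b(y)-\zeta_b(y')|.\tag{7}$$

*Compatible vectors vanish on their hyperplane.* Apply Lemma 2 to the law of $(x,\zeta_b(y))$ restricted to $y\in\Sigma_1\cup\dots\cup\Sigma_b$. Fix a regular $\theta\in\Theta$ for which its conclusion holds for every $b$. Define the continuous family of operators $M(c)$ on $F$ by

$$f^TM(c)f=\sigma_{(f\cdot y)^2}(c).$$

If $f$ is compatible with $(\theta,c)$, the slice of $(f\cdot y)_+^2$ vanishes to the left of $c$, and that of $(f\cdot y)_-^2$ vanishes to the right. By continuity, both vanish at $c$. Thus $f\in K(c):=\ker M(c)$.

Choose a point of $I$ where the rank of $M$ is largest. On a compact interval $J\subset I$ around it, the rank is constant and the nonzero eigenvalues are at least some $\kappa>0$. By the hypothesis on $F$, $K(c)\ne\{0\}$ on $J$.

*The kernel cannot move.* Choose $b$ so that the event $\{y\ne0,\ y\notin\Sigma_1\cup\dots\cup\Sigma_b\}$ has slice at most $\kappa/4$ everywhere. Call the sets $\zeta_b^{-1}(Q_j)$ cells, and let $p_j(c)$ be their slices. By (7), each cell has diameter at most $C\varepsilon$.

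Suppose $f\in K(c)$, $|f|\le1$ and $p_j(c)>0$. Then the infimum of $|f\cdot y|$ on cell $j$ is zero, so $|f\cdot y|\le C\varepsilon$ throughout that cell.

Now let $c,c'\in J$ satisfy $\sum_j|p_j(c)-p_j(c')|\le\kappa/4$. Take $f\in K(c)$ with $|f|\le1$, and write $f=f_0+f_1$ with $f_0\in K(c')$ and $f_1\perp K(c')$. On cells with positive slices at both $c$ and $c'$, we have $|f_1\cdot y|\le2C\varepsilon$. The other cells have total slice at most $\kappa/4$ at $c'$. Therefore

$$\kappa|f_1|^2\le f_1^TM(c')f_1\le O(\varepsilon^2)+\tfrac\kappa2|f_1|^2,$$

and $f$ is within $O(\varepsilon)$ of $K(c')$.

Any two points of $J$ can be joined by at most $1+4V_\varepsilon/\kappa$ such steps. Projecting successively shows that a unit vector $f\in K(c)$ is within $O(\varepsilon+\varepsilon V_\varepsilon)$ of $K(c')$ for every $c'\in J$. By Lemma 2, $f\in K(c')$ for every $c'\in J$. Integrating over $J$ gives $f\cdot u=0$ almost everywhere on $\{\theta\cdot x\in J\}$. This contradicts Definition 2. □

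###  5.3 Required Rank

We can now prove the main result. It also allows the learner to leave $t'$ outliers unfitted.

**THEOREM 2.** *Let $k\ge5$ and $0\le t'\le t$. Let $\mu$ be a probability measure with bounded density on the unit ball $B$ of $\mathbb R^{k-1}$. There is $\delta>0$ with the following property. Suppose the empirical measure of $P\subset B$ is within Wasserstein distance $\delta$ of $\mu$, and let $\varphi:P\to\mathbb R^D$ be any embedding with*

$$D<k\left\lceil\frac{t+1}{t'+1}\right\rceil.\tag{8}$$

*Then there is a label with at most $t$ outliers such that every vector fitting all but at most $t'$ of its outliers misclassifies at least $\delta|P|$ examples.*

**PROOF.** Put $s=\lfloor t/(t'+1)\rfloor$, so that the right side of (8) is $k(s+1)$. If the theorem fails, there are $D<k(s+1)$, numbers $\delta_m\to0$ and counterexamples $(P_m,\varphi_m)$. Necessarily $|P_m|\to\infty$. Make each $\varphi_m$ generic, and let $\nu$ be the spread limit from Lemma 3, with support $\Gamma$.

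Take points $p_j=(x_j,u_j)\in\Gamma$ for $1\le j\le i$, where $0\le i\le s$. Take also a hyperplane $(\theta,c)$ that contains no $x_j$. We claim that some compatible unit vector $f$ satisfies $f\cdot u_j=0$ for all $j$.

For each $j$, choose $t'+1$ distinct examples of $P_m$ whose normalized pairs converge to $p_j$. Let $E_m$ be the union of these groups, so that $|E_m|\le t$. Let $h_m(x)=\theta\cdot x-c_m$, with $c_m\to c$ chosen so that $h_m$ has no zero on $P_m$.

By assumption, some $w_m$ fits all but $t'$ outliers of $(h_m,E_m)$ and misclassifies fewer than $\delta_m|P_m|$ examples. Let $f$ be a subsequential limit of the unit vectors in the directions $A_m^{-T}w_m$. The scores disagree with $h_m$ on a vanishing fraction of examples, so $f$ is compatible with $(\theta,c)$. Each group contains a fitted outlier, so $(\theta\cdot x_j-c)(f\cdot u_j)\le0$. Compatibility forces equality, which proves the claim.

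Start with $F_0=\mathbb R^D$. The claim with $i=0$ shows that $F_0$ satisfies the hypothesis of Lemma 4. Given such an $F_{i-1}$, use that lemma to choose $p_i$ with

$$F_i:=N_{F_{i-1}}(p_i),\qquad\dim F_i\le\dim F_{i-1}-k.$$

For $i\le s$, consider the vector $f$ supplied by the claim for $p_1,\dots,p_i$. It vanishes at each $p_j$, and either $f$ or $-f$ is nonnegative near $p_j$. It therefore belongs successively to $F_1,\dots,F_i$. So $F_i$ again satisfies the hypothesis of Lemma 4.

We can thus construct $F_{s+1}$, and $0\le\dim F_{s+1}\le D-k(s+1)$. This is a contradiction. □

A large independent sample from $\mu$ meets the condition on $P$ with high probability. Once $\delta|P|>t'$, the matrix $Y_P$ is not a $(D,t')$-matrix for any $D$ satisfying (8). Taking $t'=0$ and using Theorem 1, we obtain

$$k(t+1)\ \le\ R(k,t)\ \le\ k(t+1)+t\qquad\text{for all }k\ge5,\ t\ge0.\tag{9}$$

The two sides differ by a factor smaller than $1+1/k$, uniformly in $t$. For $k\le4$, the matrix of all sign patterns on $2t+1$ examples gives $R(k,t)\ge2t+1$. Hence $R(k,t)=\Theta(kt)$ for all $k,t\ge1$.

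The case $t'=t-1$ is also nearly exact. Lowering the sparsity budget by one can require rank $2k$, and rank $2k+1$ always suffices, by applying Theorem 1 to one outlier per label.

These costs arise when outliers occur in labels that also use the low-rank component. If they are confined to separate labels with at most $t$ positive examples, rank $k+2t+1$ suffices by [2].

### 5.4 Sample Size

The proof of Theorem 2 gives no explicit value of $\delta$. To obtain polynomial bounds, we invoke two published results.

**LEMMA 5.** [11]. *Let $n\ge D$ vectors $v_i\in\mathbb R^D$ be such that any $D$ of them are independent. For some invertible $A$, the unit vectors $u_i=Av_i/|Av_i|$ satisfy $\frac1n\sum_iu_iu_i^T=I/D$.*

**LEMMA 6.** [19]. *Let $X_i$ be independent random $D\times D$ matrices with $0\preceq X_i\preceq I/\lambda$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-De^{-\lambda/8}$.*

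**THEOREM 3.** *There are absolute constants $c,C>0$ with the following property. For $k\ge3$ and $t\ge1$, there is a list $P$ of $n\le(kt)^C$ examples in $\mathbb R^{k-1}$ such that every embedding of dimension*

$$D\le\frac{c\,kt}{\ln(kt)}$$

*has a label with at most $t$ outliers for which every vector fitting all the outliers misclassifies at least $(kt)^{-C}n$ examples.*

**PROOF.** Put $K=kt$, $m=\lfloor(k-1)/2\rfloor\ge k/4$ and $\lambda=\lceil8\ln(2K^2)\rceil$. Let $\eta=K^{-a}$ for a sufficiently large absolute integer $a$. Tile $[0,1]^2$ by squares of side $\eta^2$, and let $G$ be the set of their centers. Draw $n$ examples $x=(x_1,\dots,x_m)$ independently and uniformly from $G^m$, adding a zero coordinate if necessary. Write $\mathbb E_P$ for the sample average.

*Two properties of the sample.* For $D\le K$, consider maps $\Pi_1,\dots,\Pi_m$ from $G$ to the orthogonal projectors of $\mathbb R^D$. Put $Q(x)=\sum_i\Pi_i(x_i)$, and let $\bar Q$ be its mean over $G^m$.

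Adjoin $\lambda$ copies of $I$ to the summands of $Q$, and conjugate by $(\bar Q+\lambda I)^{-1/2}$. Lemma 6 then gives $\bar Q\preceq2Q(x)+\lambda I$ with probability at least $1-1/(2m)$. By Hoeffding's inequality, the probability that this fails on more than a $1/m$ fraction of the sample is at most $e^{-n/(2m^2)}$.

The projectors have a $(1/m)$-net in operator norm of size at most $(3m)^{D^2}$. There are at most $(3m)^{mD^2|G|}$ choices of maps into this net, and rounding changes $Q$ and $\bar Q$ by at most $1$. Take $n$ to be a sufficiently large absolute power of $K$. By a union bound, some sample satisfies, for all $D\le K$ and all maps $\Pi_i$,

$$\bar Q\preceq2Q(x)+(\lambda+3)I\quad\text{on all but a }1/m\text{ fraction of }P.\tag{10}$$

By Hoeffding's inequality again, we may also require that each value of each $x_i$ has frequency at most $2\eta^4$. Fix such a sample.

Suppose an embedding of dimension $D\le K$ has no label as described. Make it generic and apply Lemma 5, obtaining unit vectors $u(x)$ with $\mathbb E_Puu^T=I/D$. For $n$ and $C$ large enough, every label $(h,E)$ then has a unit vector $f$ that fits $E$ and whose scores agree with $\operatorname{sign}h$ on all but an $\eta^2$ fraction of $P$.

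*Adjacent strips have similar means.* Fix $i$. On the square centered at $z\in G$, define $g=\eta^{-4}\mathbb E_P[u\,\mathbf 1_{x_i=z}]$. Then $|g|\le2$. Apply (2) in the plane to each coordinate of $g$, and use $|e^{\mathrm i\eta\xi}-1|^2\le2\eta|\xi|$. This gives a direction $\theta$ whose vector-valued slice satisfies

$$\|\sigma(\cdot+\eta)-\sigma\|_1\le O(1)\,\|\sigma(\cdot+\eta)-\sigma\|_2=O(\sqrt\eta).$$

For $|l|\le2/\eta$, define

$$S_l=\{l\eta<\theta\cdot x_i\le(l+1)\eta\},\qquad b_l=\mathbb E_P[u\mathbf 1_{S_l}],\qquad M_l=\mathbb E_P[uu^T\mathbf 1_{S_l}],$$

with $b_l=0$ outside this range. The vector $b_l$ differs from the integral of $g$ over the strip by $O(\eta^2)$. Hence the numbers $e_l=|b_l-b_{l-1}|+2\eta^2$ satisfy $\sum_le_l=O(\sqrt\eta)$.

*Outliers force small eigenvalues.* Let $K_l$ be spanned by the eigenvectors of $M_l$ with eigenvalues at most $64D^2e_l$. Let $s_l(x)$ be $1$ if $\theta\cdot x_i>l\eta$ and $-1$ otherwise. After a slight shift of the threshold, this is the sign of an affine function with no zero on $P$.

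Suppose the scores of a unit vector $f$ agree with $s_l$ on all but an $\eta^2$ fraction of $P$. Then

$$f^TM_lf\le\mathbb E_P\big[|f\cdot u|\mathbf 1_{S_l\cup S_{l-1}}\big]\le f\cdot(b_l-b_{l-1})+2\eta^2\le e_l.$$

So $f$ is within $1/(8D)$ of $K_l$. Also, with $\bar u=\mathbb E_P[s_lu]$,

$$f\cdot\bar u\ge\mathbb E_P|f\cdot u|-2\eta^2\ge\frac1D-2\eta^2>\frac1{4D}.\tag{11}$$

Suppose $\dim K_l<t$. By Carathéodory's theorem, there is a set $E$ of at most $t$ examples and a convex combination $\bar u_E$ of their vectors $s_lu$ with $\bar u-\bar u_E\perp K_l$. Choose $f$ for the label with signs $s_l$ and outliers $E$. Then $f\cdot\bar u_E<0$, while $|\bar u-\bar u_E|\le2$ gives $|f\cdot(\bar u-\bar u_E)|\le1/(4D)$. This contradicts (11). Hence $\dim K_l\ge t$ for every $l$.

*Combining the blocks.* For $z\in G$ in strip $l$, let $\Pi_i(z)$ be the projector onto $K_l$. Doing this for every $i$ gives $\operatorname{tr}\bar Q\ge mt$. Each block contributes at most $64D^3\sum_le_l$ to $\mathbb E_P[u^TQ(x)u]$, so

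$$\mathbb E_P[u^TQ(x)u]=O(mD^3\sqrt\eta)\le1$$

by the choice of $a$. Since $\bar Q\preceq mI$, inequality (10) yields

$$\frac{mt}{D}\le\frac{\operatorname{tr}\bar Q}{D}=\mathbb E_P[u^T\bar Qu]\le2+(\lambda+3)+1.$$

Thus $D\ge kt/(4\lambda+24)$, which is impossible for small enough $c$. □

Some restriction on the error is necessary in both lower bounds. Split the examples into about $t/\delta$ equal groups and add one indicator feature for each group. Overriding the groups that contain outliers affects about a $\delta$ fraction of the examples, at an additive cost of about $t/\delta$ dimensions. This fits all the outliers whenever no group contains outliers of both signs.

## 6. CONCLUSION

In this paper, we have measured the sparse component of a robust multi-label model in units of rank. For $k\ge5$, each outlier per label is worth between $k$ and $k+1$ dimensions in the worst case, for any number of outliers. A model of smaller rank can fit the outliers only by misclassifying a fixed fraction of the examples. Up to a logarithmic factor, this already happens with polynomially many examples.

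These results concern expressiveness. The hard instances contain every possible set of outliers, and we do not treat randomly placed ones. The additive gap of $t$ in (9) remains open, as do an explicit $\delta$ in Theorem 2 and the exact trade-off for $0<t'<t-1$.
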